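# How Much Optimism Does Bayes-UCB Need in Combinatorial Gaussian Process Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

GP-BayesUCB (GP-BUCB) scores a super arm by summing the posterior $(1-\eta_t)$-quantiles of its base arms. On a $d$-dimensional arm space, its known regret bound needs $\eta_t$ to decay faster than $t^{-(4d+1)}$, whereas experiments favour $t^{-1/2}$. We find the decay that is actually needed. For a Matérn prior of smoothness $\nu>1$, adaptively chosen volatile arms and $\eta_t\asymp t^{-\xi}$, we show that the worst-case Bayesian regret has exponent exactly
$$\max\Big\{\frac{\nu+d}{2\nu+d},\ 1-\frac{\xi\nu}{\max\{\nu,D\}}\Big\}.$$
Here $D=d-1$ for single arms and $D=d$ for every super arm size $K\ge2$. Taking the quantile of the total reward instead gives $D=Kd-1$. The classical level $1/t$ is therefore always rate-optimal for the sum of quantiles, and can be nearly as bad as linear regret for the quantile of the sum. For static arms, the critical exponent of GP-BUCB is $1/2$ in every dimension.

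## 1 Introduction

An agent in a multi-armed bandit problem learns about its actions only by trying them. Optimistic algorithms force such trials by overrating uncertain actions. Bayes-UCB (Kaufmann et al., 2012) rates each action by its posterior $(1-\eta_t)$-quantile, with $\eta_t$ roughly $1/t$. In a combinatorial bandit, an action is a set of base arms. Nuara et al. (2018) combined base arm quantiles with a Gaussian process (GP) model, which gives GP-BUCB.

Sandberg, Åkerblom and Haghir Chehreghani (2025) proved the first regret bound for GP-BUCB, allowing the available arms to change between rounds. For a Matérn prior their bound is $\tilde O(T^\alpha)$, where
$$\alpha=\frac{\nu+d}{2\nu+d}.$$
Like Srinivas et al. (2012), they take a union bound over a fine grid, so the total decay order $\xi$ of $\eta_t$ exceeds $4d+1$. In their experiments, however, lowering $\xi$ from $1$ to $1/2$ generally reduces regret. We ask how far $\xi$ can be lowered, and whether it matters that the quantiles are taken before summing. Table 1 gives the answers.

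**Table 1.** Smallest $\xi$ at which the target rate is attained up to logarithms. Each threshold is both necessary and sufficient.

| Availability | Index | Target | Smallest $\xi$ |
|---|---|---|---|
| Static | GP-BUCB | $\sqrt T$ | $1/2$ |
| Oblivious | GP-BUCB | $T^\alpha$ | $\nu/(2\nu+d)$ |
| Adaptive, $K=1$ | GP-BUCB | $T^\alpha$ | $\max\{\nu,d-1\}/(2\nu+d)$ |
| Adaptive, $K\ge2$ | GP-BUCB | $T^\alpha$ | $\max\{\nu,d\}/(2\nu+d)$ |
| Adaptive | Quantile of the sum | $T^\alpha$ | $\max\{\nu,Kd-1\}/(2\nu+d)$ |

With finitely many arms, too little optimism is known to cause polynomial or linear regret (Audibert et al., 2009; Banihashem et al., 2023). For GPs, Takeno et al. (2023) reduce the confidence parameter $\beta_t$ by randomizing it. The recent *Posterior-Width UCB* (2026) determines the order of the expected maximal standardized posterior error. Since $\beta_t\sim2\xi\log t$, our question concerns the leading constant of $\beta_t$, and it requires lower bounds on the regret itself.

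For static single arms, Scarlett (2018) established the $\sqrt T$ rate up to logarithms in one dimension. Iwazaki (2025) proved it with high probability for GP-UCB with sufficiently smooth Matérn kernels.

Our contributions are as follows.

- We find the exact worst-case regret exponent of GP-BUCB for every $\xi>0$, with static and with adaptive arms.
- We prove polynomial separations between single arms and pairs, and between the two ways of taking quantiles.
- We show that only polylogarithmically many locations enter the union bound when availability is independent of the rewards.

## 2 Setup and Algorithms

### 2.1 Problem formulation

Let $\mathcal A=[0,1]^d$ and $f\sim\mathcal{GP}(0,k)$, where $k$ is a Matérn kernel with unit variance and smoothness $\nu>1$. A super arm $\mathbf a$ is a nonempty set of at most $K$ points of $\mathcal A$. Functions are extended to sets and tuples by summation, so $f(\mathbf a)=\sum_{a\in\mathbf a}f(a)$.

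In round $t$, the agent receives a finite nonempty menu $\mathcal S_t$ of super arms and selects $\mathbf a_t\in\mathcal S_t$. It observes $f(a)$ with independent $\mathcal N(0,\varsigma^2)$ noise for each $a\in\mathbf a_t$, where $\varsigma>0$. The history $H_t$ consists of the earlier rounds and $\mathcal S_t$. With $\mathbf a_t^*$ maximizing $f$ over $\mathcal S_t$,
$$\mathrm{BR}(T)=\sum_{t\le T}\mathbb E[f(\mathbf a_t^*)-f(\mathbf a_t)].$$

We consider three classes of environments:

- *Static:* the menu is fixed.
- *Oblivious:* the menus are drawn in advance, independently of $f$ and the noise. This covers exogenous contexts.
- *Adaptive:* the menu may depend on earlier rounds, but not otherwise on $f$.

The worst-case environment may depend on $T$ and on the algorithm.

### 2.2 Two Bayes-UCB indices

Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation. Given $H_t$, the error $g_t=f-\mu_{t-1}$ is a centred GP.

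Let $\eta_t\le1/2$ be nonincreasing with $\eta_t\asymp t^{-\xi}$. Put $z_t=\bar\Phi^{-1}(\eta_t)$, where $\bar\Phi$ is the standard normal tail, so that $z_t^2\sim2\xi\log t$. Both algorithms maximize
$$U_t(\mathbf a)=\mu_{t-1}(\mathbf a)+z_tw_t(\mathbf a).$$
**GP-BUCB** uses the width $w_t(\mathbf a)=\sum_{a\in\mathbf a}\sigma_{t-1}(a)$. **Joint Bayes-UCB** uses $w_t(\mathbf a)=\mathrm{sd}(f(\mathbf a)\mid H_t)$, which applies the original quantile rule directly to super arms. The two coincide when $K=1$.

### 2.3 Local structure of the prior

Throughout, $T$ is large and $L=\log T$. Constants $c,C>0$ depend only on $d,k,\varsigma,K$ and the schedule. We write $A\lesssim B$ for $A\le CL^CB$, and $\asymp$ for equality up to constants. A quantity is *negligible* if it is $O(T^{-n})$ for every $n$. We use four standard facts.

**(P1)** The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norm (Wendland, 2005, Ch. 10). In particular, a fixed smooth bump rescaled to radius $h\le1$ has norm at most $Ch^{-\nu}$.

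**(P2)** Let $\lambda$ be a linear combination of point evaluations and let $x_i$ be the past queries. The posterior covariance formula is equivalent to
$$\mathrm{sd}(\lambda f\mid H_t)=\sup\Big\{\lambda u:\ \|u\|_{\mathcal H}^2+\varsigma^{-2}\sum_iu(x_i)^2\le1\Big\}.$$
We call such $u$ *admissible*. For noiseless conditioning, the constraints become $\|u\|_{\mathcal H}\le1$ and $u(x_i)=0$.

**(P3)** On a cube $Q$ of side $h\le1$, let $I_Q$ be tensor Lagrange interpolation of degree $q=\lceil\nu+d/2\rceil$ at equispaced nodes. Write $I_Qu(x)=\langle\psi_Q(x),u_Q\rangle$, where $u_Q$ lists the values at the nodes. Then $|\psi_Q|+h|\nabla\psi_Q|\le C$ on $Q$. For cubes of side $h$ with disjoint interiors,
$$\sum_Q\sup_Q\big(|u-I_Qu|+h|\nabla(u-I_Qu)|\big)^2\le Ch^{2\nu}\|u\|_{\mathcal H}^2.$$
Indeed, on the unit cube the $C^1$ error is at most $C$ times the $H^{\nu+d/2}$ seminorm, by Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980). Rescale and sum the squared seminorms.

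**(P4)** Let $Y$ be a centred GP on a subset of a unit cube of fixed dimension, with variance at most 1 and $\mathrm{sd}(Y(x)-Y(y))\le T^C|x-y|$. By the Dudley and Borell–TIS inequalities, $\mathbb E\sup|Y|^2\le CL$ and $\mathbb P(\sup|Y|>L)$ is negligible. Since $\nu>1$, the process $f$ has $C^1$ paths, satisfies $\mathrm{sd}(f(x)-f(y))\asymp|x-y|$ on $\mathcal A$, and is $L$-Lipschitz outside a negligible event.

## 3 Regret Analysis

Let $\ell_t=U_t(\mathbf a_t)$ be the winning index. Define the *shortfall* $X_t=(f(\mathbf a_t^*)-\ell_t)_+$ and $\rho_t=\mathbb E[X_t\mid H_t]$. As in Russo and Van Roy (2014), adding and subtracting $\ell_t$ gives
$$\mathrm{BR}(T)\le\sum_{t\le T}\mathbb E\rho_t+z_T\sum_{t\le T}\mathbb E\,w_t(\mathbf a_t).\tag{1}$$
The second term is $\lesssim T^\alpha$ by Lemma 4 below. For the first, we count only the locations where an underestimate could change the decision.

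A *scale* is a number $s=2^i/T<K$ with integer $i\ge0$. There are $O(L)$ scales. At scale $s$, partition $\mathcal A$ into cubic *cells* of side
$$h_s=1/\lceil(L^4/s)^{1/\nu}\rceil.$$
For GP-BUCB, a *unit* is a cell, and a super arm visits the cells containing its points. For joint Bayes-UCB, a unit is a product of $j\le K$ cells, and a super arm visits the product containing its lexicographically ordered tuple.

A unit is *live* in round $t$ if it is visited by some $\mathbf a\in\mathcal S_t$ with
$$s<w_t(\mathbf a)\le2s,\qquad|\mu_{t-1}(\mathbf a)-\ell_t|\le3Ls.\tag{2}$$
The number $N_{t,s}$ of live units is determined by $H_t$.

**Lemma 1.** *For both algorithms and every environment,*
$$\rho_t\lesssim\frac1T+\sum_{s>\rho_t/(6L)}s\,\min\{1,\eta_tN_{t,s}\}.$$

All proofs are in Appendix A.

### 3.1 Static and oblivious case

A menu fixed in advance has few near-optimal locations. Let $M_s(\mathcal S)$ count the cells at scale $s$ that meet some $\mathbf a\in\mathcal S$ with $f(\mathbf a)\ge\max_{\mathcal S}f-20Ls$.

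**Lemma 2.** *Uniformly over deterministic menus and scales, $\mathbb EM_s(\mathcal S)\lesssim1$.*

The proof is an isolation argument in the spirit of Mulmuley et al. (1987). Grill et al. (2018) prove a related count for Brownian motion.

**Theorem 1 (Static and oblivious regret).** *For GP-BUCB:*

1. *Every static environment has $\mathrm{BR}(T)\lesssim\sqrt T+T^{1-\xi}$. The worst case is $T^{\max\{1/2,\,1-\xi\}+o(1)}$.*
2. *Every oblivious environment has $\mathrm{BR}(T)\lesssim T^\alpha+T^{1-\xi}$. The worst case is at least $T^{1-\xi-o(1)}$.*

Thus the value $\xi=1/2$ tried by Sandberg et al. is the smallest that guarantees $\tilde O(\sqrt T)$ regret on static menus. It needs no correction for the number of arms.

### 3.2 Adaptive case

An adaptive environment can offer many super arms whose indices are just below the winner's. They must lie near one level set of the total reward, and this constraint removes one dimension. Define
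$$V_j(\delta)=\sup_{\ell\in\mathbb R}\mathrm{vol}\{\mathbf x\in\mathcal A^j:|f(\mathbf x)-\ell|\le\delta\}.$$

**Lemma 3.** *If $j\ge2$ or $d>\nu$, then $\mathbb EV_j(\delta)\lesssim\delta$ for all $\delta\ge1/T$.*

**Theorem 2 (Adaptive regret).** *Let $D=d$ for GP-BUCB with $K\ge2$. Let $D=Kd-1$ for joint Bayes-UCB, which includes GP-BUCB with $K=1$. Put $D_+=\max\{\nu,D\}$.*

1. *Every adaptive environment has $\mathrm{BR}(T)\lesssim T^\alpha+T^{1-\xi\nu/D_+}$.*
2. *The worst case is $T^{\max\{\alpha,\,1-\xi\nu/D_+\}+o(1)}$.*
3. *Every policy has worst-case regret at least $cT^\alpha$. Hence either algorithm is optimal up to logarithms if and only if $\xi\ge D_+/(2\nu+d)$.*

With pairs, the environment can use a second, well-known arm to offset the mean of the first, which restores the lost dimension. Further arms do not change the exponent of GP-BUCB, because a sum of quantiles fails only if one of them fails. The joint quantile can instead fail through $K$ moderate errors.

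## 4 Example

The context kernel of Sandberg et al. has $\nu=5/2$ and $d=3$, so $\alpha=11/16$. For this kernel their infinite-arm theorem needs a total decay order above 13. By Theorem 2, the exact requirement is $5/16$ for single arms and $3/8$ for every $K\ge2$.

Joint Bayes-UCB needs $(3K-1)/8$ for $K\ge2$. With $K=10$ and $\xi=1$, its regret exponent is $53/58\approx0.91$, against $0.69$ for GP-BUCB. These figures concern exact inference with this kernel alone, not their full navigation model.

## 5 Conclusion

We determined the least optimism that Bayes-UCB needs under a Matérn prior. For GP-BUCB the critical exponent is always below 1, while for the joint quantile it grows linearly in $K$. We treated $K$ as fixed and did not optimize logarithmic factors. We do not claim that $T^\alpha$ is the best rate for oblivious environments.

## A Proofs

### A.1 Common lemmas

By (P2) and (P3), $g_t-I_Qg_t$ has conditional standard deviation at most $Ch_s^\nu$ on each cell $Q$ at scale $s$. Let $\mathcal G_t$ be the event that
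$$|g_t(\mathbf x)|\le L\big(w_t(\mathbf x)+1/T\big),\qquad\sup_Q|g_t-I_Qg_t|\le CLh_s^\nu$$
for all tuples $\mathbf x$ of length at most $K$ and all cells at all scales.

Conditioning reduces variances, and $w_t$ is $C$-Lipschitz. Hence (P4) applies to $g_t/(w_t+1/T)$ and to the normalized remainders. It follows that $\mathbb P(\mathcal G_t^c\mid H_t)$ is negligible, uniformly in the history.

On $\mathcal G_t$, every super arm satisfying (2) has
$$|f(\mathbf a)-\ell_t|\le6Ls.\tag{3}$$

**Proof of Lemma 1.** Condition on $H_t$. For a unit $B$, let the entries of $Z_B$ be an orthonormal basis for the span of the values of $g_t$ at the nodes of its cells. This is a standard Gaussian vector of bounded dimension. Every variable $Y$ in that span satisfies $Y\le|Z_B|\,\mathrm{sd}(Y)$.

Call $B$ *bad* if $|Z_B|\ge z_t-1/L$. The chi tail bound gives
$$\mathbb P(B\text{ is bad}\mid H_t)\le C(1+z_t)^Ce^{-z_t^2/2}\lesssim\eta_t.$$

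Suppose that $\mathcal G_t$ holds, $X_t>0$, and $w=w_t(\mathbf a_t^*)$ lies in $(s,2s]$. Then
$$\mu_{t-1}(\mathbf a_t^*)+z_tw\le\ell_t<f(\mathbf a_t^*)\le\mu_{t-1}(\mathbf a_t^*)+3Ls.$$
So $X_t\le3Ls$, the units visited by $\mathbf a_t^*$ are live, and $g_t(\mathbf a_t^*)>z_tw$.

Let $\zeta$ be the largest $|Z_B|$ among these units. Replace $g_t$ by its interpolants. We bound these term by term for GP-BUCB, and as one sum for joint Bayes-UCB. In both cases,
$$g_t(\mathbf a_t^*)\le\zeta(w+Ch_s^\nu)+CLh_s^\nu.$$
If $\zeta<z_t-1/L$, the right side is at most $z_tw-s/L+Cs/L^3<z_tw$, a contradiction. Thus some live unit at scale $s$ is bad, which has probability $\lesssim\min\{1,\eta_tN_{t,s}\}$.

On $\mathcal G_t$, widths $w\le1/T$ give $X_t\le2L/T$. The contribution of $\mathcal G_t^c$ is negligible by Cauchy–Schwarz, since $X_t\le K\sup|g_t|$. Finally, the events $w\in(s,2s]$ are disjoint, so the scales with $3Ls\le\rho_t/2$ together contribute at most $\rho_t/2$. Moving this term to the left proves the lemma. ∎

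**Lemma 4.** *For each cell $Q$ at scale $s$, at most $CL/s^2$ rounds query a point $x\in Q$ with $\sigma_{t-1}(x)>s/K$. Consequently, $\sum_{t\le T}w_t(\mathbf a_t)\lesssim T^\alpha$.*

**Proof.** Take such points $x_1,\dots,x_n$ in time order, one per round. Put $\psi_i=\psi_Q(x_i)$ and $A_i=I+\sum_{l<i}\psi_l\psi_l^\top$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_i\psi_i^\top A_i^{-1}\psi_i\le CL$. So some $i$ has $b^2:=\psi_i^\top A_i^{-1}\psi_i\le CL/n$.

Let $r=A_i^{-1}\psi_i$ and $\theta_l=\langle\psi_l,r\rangle$. Then
$$\psi_i=r+\sum_{l<i}\theta_l\psi_l,\qquad|r|^2+\sum_{l<i}\theta_l^2=b^2.$$
For any $u$ admissible in that round, (P3) yields
$$|u(x_i)|\le|\langle r,u_Q\rangle|+\Big|\sum_{l<i}\theta_lu(x_l)\Big|+Ch_s^\nu\Big(1+\sum_{l<i}|\theta_l|\Big)\le C\sqrt L\,(n^{-1/2}+h_s^\nu).$$
By (P2), the last expression exceeds $s/K$. Since $h_s^\nu\le s/L^4$, we get $n\le CL/s^2$.

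A super arm of width above $s$ contains a point with $\sigma_{t-1}>s/K$. Summing over cells and scales,
$$\sum_tw_t(\mathbf a_t)\lesssim1+\sum_ss\min\{T,s^{-2-d/\nu}\}\lesssim T^\alpha.\qquad∎$$

### A.2 Static and oblivious case

**Proof of Lemma 2.** If $L^2s>1$, there are $\lesssim1$ cells in total. Otherwise, partition $\mathcal A$ into cubes $R$ of side $1/\lfloor(L^2s)^{-1/\nu}\rfloor$. Each meets $\lesssim1$ cells.

Let $E_R$ be the event that some $20Ls$-optimal super arm meets $R$. Let $E_R'$ be the event that every optimal super arm meets the concentric tripled cube $3R$. By (P1), there is $u\ge0$ supported in $3R$, equal to $21Ls$ on $R$, with $\|u\|_{\mathcal H}\le C/L$.

If $f\in E_R$, then $f+u\in E_R'$. By the Cameron–Martin formula, for a standard normal $Z$,
$$\mathbb P(E_R')\ge\mathbb E\Big[\mathbf 1_{E_R}\,e^{-\|u\|_{\mathcal H}Z-\|u\|_{\mathcal H}^2/2}\Big]\ge c\big(\mathbb P(E_R)-\bar\Phi(L)\big).$$
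At most $4^dK$ of the events $E_R'$ occur simultaneously. Hence $\sum_R\mathbb P(E_R)\le C$. ∎

The next lemma adapts the usual two-armed arguments.

**Lemma 5.** *For either algorithm, static menus of two singletons force regret $c\sqrt T$ and $T^{1-\xi-o(1)}$.*

**Proof.** For the first bound, use the arms $0$ and $T^{-1/2}e_1$. Apply (P2) to a multiple of a smooth function equal to the first coordinate on $\mathcal A$. The posterior variance of the reward difference then stays above $c/T$. Its posterior mean has second moment at most $C/T$, so it is $O(T^{-1/2})$ with probability at least $1/2$. On this event, either choice has conditional regret at least $c/\sqrt T$.

For the second bound, fix two distinct arms with values $f_1,f_2$ and prior covariance $\Sigma\succ0$. Draw their reward sequences in advance. Fix $0<\delta<1/4$ and let $n=\lceil\varsigma^2z_T^2/(1-3\delta)^2\rceil$. Consider the event on which:

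- $f_2\in[0,1]$ and $f_1-f_2\in[\delta,2\delta]$;
- every running average of arm 2 is within $\delta$ of $f_2$;
- the first $n$ rewards of arm 1 have average in $[f_2-2,f_2-1]$.

The first two conditions hold with positive probability independent of $T$. Given them, the third has probability at least $T^{-\xi(1+2\delta)^2/(1-3\delta)^2-o(1)}$.

Let $\bar y$ be the vector of observed averages, with $\bar y_2=f_2$ if arm 2 is unplayed. Let $\Sigma'\preceq\Sigma$ be the posterior covariance. The posterior mean is $\bar y-\Sigma'\Sigma^{-1}\bar y$, so by Cauchy–Schwarz
$$|\mu_i-\bar y_i|\le\sigma_i\,(\bar y^\top\Sigma^{-1}\bar y)^{1/2}.$$
On our event, whenever arm 1 has exactly $n$ observations, this is at most $C\sigma_i$. Also $t>n$, so $z_t\ge C$. Therefore
$$U_t(1)\le f_2-1+(z_T+C)\varsigma/\sqrt n\le f_2-2\delta<\bar y_2\le U_t(2).$$
Arm 1 is played at most $n$ times, and the regret is at least $\delta(T-n)$. Since $\delta$ is arbitrary, the claim follows. ∎

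**Proof of Theorem 1.** Condition on the sequence of menus. Suppose $s>\rho_t/(6L)$. By Markov's inequality, $\mathcal G_t\cap\{X_t\le12Ls\}$ has conditional probability at least $1/3$. On this event, (3) shows that every live cell meets an $18Ls$-optimal super arm. Hence
$$N_{t,s}\le3\,\mathbb E[M_s(\mathcal S_t)\mid H_t].$$
Lemmas 1 and 2 give $\mathbb E\rho_t\lesssim1/T+\eta_t$. With (1) and Lemma 4, this proves the oblivious upper bound.

Now let the menu $\mathcal S$ be static, and put $\Delta_t=f(\mathbf a_t^*)-f(\mathbf a_t)$. Failures of $\mathcal G_t$ contribute negligibly. On $\mathcal G_t$,
$$\Delta_t\le X_t+2Lw_t(\mathbf a_t)+L/T.$$
Rounds with $w_t(\mathbf a_t)\le T^{-1/2}$ or $\Delta_t\le2X_t$ contribute at most $2\sum_tX_t+3L\sqrt T$.

Every other round has $w_t(\mathbf a_t)\in(s,2s]$ for some $s\ge T^{-1/2}/2$, and $\Delta_t\le10Ls$. Its widest base arm therefore lies in one of the $M_s(\mathcal S)$ near-optimal cells. By Lemma 4, these rounds contribute $\lesssim\sum_{s\ge T^{-1/2}/2}M_s(\mathcal S)/s$, whose expectation is $\lesssim\sqrt T$ by Lemma 2. Lemma 5 supplies the lower bounds. ∎

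### A.3 Adaptive case

**Proof of Lemma 3.** We may assume $\delta\le1$. Let $v_i=\mathrm{vol}\{x\in\mathcal A:i\delta\le f(x)<(i+1)\delta\}$.

For $j\ge2$, fixing all but two arguments and applying Cauchy–Schwarz gives $V_j\le V_2\le C\sum_iv_i^2$. By (P4),
$$\mathbb E\sum_iv_i^2\le\iint\min\{1,C\delta/|x-y|\}\,dx\,dy\le CL\delta.$$

For $j=1$ and $d>\nu$, we use the local nondeterminism method of Berman (1973). By (P1) and (P2), the standard deviation of $f(x_l)$ given $f(x_1),\dots,f(x_{l-1})$ is at least $c\min_{i<l}|x_l-x_i|^\nu$. Integrating over $x_n,\dots,x_1$ in that order,
$$\mathbb E\sum_iv_i^n\le\int\prod_{l=2}^n\Big(C\delta\sum_{i<l}|x_l-x_i|^{-\nu}\Big)\,dx_1\cdots dx_n\le(Cn\delta)^{n-1}.$$
Since $V_1\le3\max_iv_i$, taking $n=\lceil L\rceil$ gives $\mathbb EV_1\le3(Cn\delta)^{1-1/n}\lesssim\delta$. ∎

**Preparation for the lower bounds.** Define a test region and a reference region,
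$$\mathcal X=[0,\tfrac14]\times[0,1]^{d-1},\qquad\mathcal Y=[\tfrac12,1]\times[0,1]^{d-1}.$$
Take $h\asymp T^{-b}$ with $0<b<1/(2\nu+d)$ and $1/h\in4\mathbb N$. Tile $\mathcal X$ by cubes of side $h$, and $\mathcal Y$ by cubes of side $h'=h/\lceil L^3\rceil$. The environment first offers each interpolation node, alone, $\lceil h'^{-2\nu}\rceil$ times. This takes $o(T)$ rounds.

In all later rounds, (P3) shows that every admissible $u$ satisfies
$$\sum_{Q\subset\mathcal X}\sup_Q(|u|+h|\nabla u|)^2\le Ch^{2\nu},\qquad\sup_{\mathcal Y}|u|\le Ch^\nu/L^3.\tag{4}$$

Fix a smooth compactly supported $u_0$ that equals the first coordinate on $\mathcal X$ and takes every value in $[-K-2,K+2]$ on $\mathcal Y$. The event $F=\{\|f-u_0\|_{C^1(\mathcal A)}\le1/4\}$ has probability $p_0>0$, because $u_0\in\mathcal H$ lies in the support of the prior.

Call the observations before round $t$ *regular* if they give $F$ posterior probability at least $p_0/2$. Under any policy, they are regular with probability at least $p_0/2$. In that case $F\cap\mathcal G_t$ contains a function $\tilde f$. By (4), for tuples in $\mathcal X\cup\mathcal Y$,
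$$|\mu_{t-1}(\mathbf x)-\tilde f(\mathbf x)|+|U_t(\mathbf x)-\tilde f(\mathbf x)|\le CLh^\nu.\tag{5}$$
By continuity, $\mu_{t-1}$ and $U_t$ then take every value in $[-K-1,K+1]$ on singletons of $\mathcal Y$. When the observations are not regular, the environment offers a single arm of $\mathcal Y$.

**Lemma 6.** *Every policy has regret at least $cT^\alpha$ in some adaptive environment.*

**Proof.** Run the preparation with any permitted $b$, and put $r=T^{-1/(2\nu+d)}$. In each regular round, some ball of radius $r$ in $\mathcal X$ contains at most $CTr^d=Cr^{-2\nu}$ past queries. Offer two singletons: its centre $x$, and a point $y\in\mathcal Y$ with the same posterior mean.

A bump on this ball shows, by (P1) and (P2), that $f(x)-f(y)$ has posterior standard deviation at least $cr^\nu$. Either choice has conditional regret at least $cr^\nu$, and $Tr^\nu=T^\alpha$. ∎

**Lemma 7.** *If $D>\nu$ and $\xi<D/(2\nu+d)$, some adaptive environment forces $\mathrm{BR}(T)\gtrsim T^{1-\xi\nu/D}$.*

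**Proof.** Run the preparation with $b=\xi/D$, so that $h^D\asymp\eta_T$. In every later menu, a singleton of $\mathcal Y$ will have strictly the largest index. Hence $\mathcal X$ is never queried again.

It suffices to construct, in each regular round, such a menu with conditional regret $\gtrsim h^\nu$. By continuity it can be perturbed to have rational points, so the choice can be made measurably. All probabilities below are conditional on the past.

*Step 1: nearly independent sites.* In each cube of $\mathcal X$, take the *site* at relative position $(\frac1{2q},\dots,\frac1{2q})$. It is at distance at least $ch$ from all queries. Thus (P1), (P2) and (4) give $\sigma_{t-1}\asymp h^\nu$ at every site. By pigeonhole, a fraction $c/L^2$ of the sites have $\sigma_{t-1}\in[\bar\sigma,(1+L^{-2})\bar\sigma]$ for one $\bar\sigma\asymp h^\nu$.

By (4) and (P2), the correlation matrix of the sites has operator norm at most $C$, so its rows have bounded Euclidean norm. Each site therefore has absolute correlation above $L^{-2}$ with at most $CL^4$ others. Greedy selection leaves a set $\mathcal J$ of $\gtrsim h^{-d}$ such sites, with pairwise absolute correlations at most $L^{-2}$.

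At any $n\le2K$ distinct sites of $\mathcal J$, the covariance of $g_t/\bar\sigma$ lies between $(1-C/L^2)I$ and $(1+C/L^2)I$. Comparing densities, for $0\le v\le C\sqrt L$,
$$\mathbb P(g_t>v\bar\sigma\text{ at all }n\text{ sites})\asymp\bar\Phi(v)^n.\tag{6}$$
Also, on $\mathcal G_t$, (4) gives
$$|f(y)-U_t(y)|\le C\bar\sigma/L^2\quad\text{for all }y\in\mathcal Y.\tag{7}$$

*Step 2: GP-BUCB with $K\ge2$.* For each $x\in\mathcal J$, choose $y_x\in\mathcal Y$ with $U_t(x)+U_t(y_x)=0$. Offer all pairs $\{x,y_x\}$, together with a singleton of $\mathcal Y$ with index $1/T$.

Let $W$ count the sites of $\mathcal J$ with $g_t>(z_t+1/L)\bar\sigma$. By (6),
$$\mathbb EW\gtrsim h^{-d}\eta_T\gtrsim1,\qquad\mathbb EW^2\le\mathbb EW+C(\mathbb EW)^2.$$
Hence $\mathbb P(W>0)\gtrsim1$. Any counted site satisfies
$$f(x)-U_t(x)\ge\bar\sigma(1/L-z_t/L^2)\ge\bar\sigma/(2L).$$
By (7), on $\mathcal G_t$ its pair beats the selected singleton by at least $\bar\sigma/(3L)$, as required.

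*Step 3: joint Bayes-UCB, including $K=1$.* Consider the $\gtrsim h^{-Kd}$ ordered $K$-tuples of distinct sites in $\mathcal J$. Slide the last point of a tuple by up to $h/L^4$ in direction $e_1$. We have $\partial_1\tilde f\ge3/4$ on $\mathcal X$, and $Lh^\nu=o(h/L^4)$ because $\nu>1$. By (5), the index sweeps an interval of length at least $h/(2L^4)$ inside $[-K,K]$.

By averaging, some level $\ell\in[-K,K]$ is attained by a family $\mathcal T$ of $\gtrsim h^{1-Kd}$ tuples. Offer these tuples, each slid to have index $\ell$, together with a singleton of $\mathcal Y$ with index $\ell+1/T$.

Fixing any $K-1$ entries of a tuple in $\mathcal T$ determines $\tilde f$ at the remaining site up to $Ch$. Each row of sites in direction $e_1$ then contains $O(1)$ candidates, giving at most $Ch^{1-d}$ in total. Consequently, for $1\le j<K$, at most $Ch^{1-(K-j)d}$ tuples of $\mathcal T$ share exactly $j$ sites with a given one. At most $K!$ share all its sites.

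Set $v=(z_t+1/L)/\sqrt K$ and $p=\bar\Phi(v)$. Then $p^K\gtrsim\eta_T\asymp h^{Kd-1}$, and in particular $p\gtrsim h^d$. Let $W$ count the tuples of $\mathcal T$ whose original sites all satisfy $g_t>v\bar\sigma$. By (6), $\mathbb EW\asymp|\mathcal T|p^K$ and
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\lesssim1+\sum_{j=1}^{K-1}\Big(\frac{h^d}{p}\Big)^j+\frac{h^{Kd-1}}{p^K}\lesssim1.$$
Hence $\mathbb P(W>0)\gtrsim1$.

By the gradient bound in (4), sliding changes $g_t$ by a variable with standard deviation at most $C\bar\sigma/L^4$. By (P4), all these changes are at most $C\bar\sigma/L^3$ outside a negligible event. The slid version $\mathbf a$ of a counted tuple then satisfies
$$g_t(\mathbf a)\ge\sqrt K(z_t+1/L)\bar\sigma-C\bar\sigma/L^3,\qquad w_t(\mathbf a)\le\sqrt K(1+C/L^2)\bar\sigma.$$
Since $z_t=O(\sqrt L)$, we get $f(\mathbf a)-U_t(\mathbf a)\ge\bar\sigma/(2L)$. By (7), the conditional regret is again $\gtrsim h^\nu$. ∎

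**Proof of Theorem 2.** We first show that $\mathbb EN_{t,s}\lesssim s^{-D_+/\nu}$. For GP-BUCB with $K\ge2$, this follows from $N_{t,s}\le h_s^{-d}$.

For joint Bayes-UCB, suppose that $\mathcal G_t$ holds and $f$ is $L$-Lipschitz. The complementary event contributes negligibly. By (3), throughout every live product of $j$ cells,
$$|f(\mathbf x)-\ell_t|\le6Ls+CLh_s\le L^6h_s.$$
There are thus at most $h_s^{-jd}V_j(L^6h_s)$ such products. By Lemma 3, their expected number is $\lesssim h_s^{1-jd}\le h_s^{-D}$. The only case not covered is $j=1$ with $d\le\nu$, where the total number of cells is at most $h_s^{-\nu}$.

Lemma 1, Jensen's inequality and $\min\{1,x\}\le x^{\nu/D_+}$ now give
$$\mathbb E\rho_t\lesssim\frac1T+\sum_ss\min\{1,\eta_ts^{-D_+/\nu}\}\lesssim\frac1T+\eta_t^{\nu/D_+}.$$
With (1) and Lemma 4, this proves part 1.

Lemma 6 gives the lower bound $cT^\alpha$. If $D\le\nu$, Lemma 5 gives the other exponent. If $D>\nu$, Lemma 7 gives it whenever it exceeds $\alpha$. This proves parts 2 and 3. ∎
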